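\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\declaretheorem[name=Theorem,numberwithin=section]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}
\declaretheorem[name=Definition,sibling=theorem]{definition}

\DeclareMathOperator{\prob}{P}
\DeclareMathOperator{\E}{E}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\pa}[1]{{\mathrm{pa}(#1)}}
\newcommand{\Pa}[1]{{\mathrm{Pa}(#1)}}

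\title{A short proof that steady-state observations identify\\ acyclic diffusion mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a diffusion whose coordinates drive one another along a known acyclic graph. Schwank and Drton showed that an integrable drift of this kind is determined by the stationary density and the diffusivity. We prove their theorem in one paragraph and without auxiliary lemmas, by testing the difference of two Fokker--Planck equations against a truncated antiderivative. The only tools are dominated convergence and the fact that test functions determine a finite measure. The argument does not need a stationary density or a globally integrable diffusivity, and it leads to a sharp growth condition for uniqueness. We also give a short proof of the same authors' concentration inequality for their kernel estimator, and remove its logarithmic factor in the sample size.
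\end{abstract}

\noindent\textbf{Keywords:} Stationary diffusion process, causal dynamical system, Fokker--Planck inverse problem, triangular vector field, Tikhonov regularization.

\section{Introduction}\label{sec:intro}
Let $\bx_1,\ldots,\bx_n\in\R^d$ be snapshots of $n$ independent copies of a stochastic system, each taken after the system has settled into equilibrium. Suppose that the hidden dynamics are
\begin{equation*}
  \mathrm{d}\bx(t)=\bb(\bx(t))\dd t+\boldsymbol{\Sigma}(\bx(t))\dd\mathbf{w}(t),
\end{equation*}
where $\mathbf{w}$ is a Brownian motion and the diffusivity $\bD=\boldsymbol{\Sigma}\boldsymbol{\Sigma}^T$ is known. The snapshots reveal at most the stationary distribution $p$, and many drifts $\bb$ share the same $p$. The main theorem of \citet[Sect.~3.3]{SD26a} says that the ambiguity disappears among $p$-integrable drifts that follow a given directed acyclic graph (DAG).

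Our main contribution is a simpler proof of this theorem. If $\bv$ is the difference of two candidate drifts, then $\bv$ is orthogonal under $p$ to the gradient of every test function. Suppose the components preceding $v_i$ in the causal order are known to vanish, and let $\Psi$ be an antiderivative in $x_i$ of a test function $\psi(x_1,\ldots,x_i)$. Then
\begin{equation}\label{eq:key}
  \bv^T\nabla\Psi=v_i\,\psi .
\end{equation}
Although $\Psi$ lacks compact support, it is bounded, so cutting it off at distance $1/\varepsilon$ creates an extra term of size only $\mathcal{O}(\varepsilon)$. Thus $v_i$ is orthogonal to every $\psi$ and must vanish. The precise statement is Theorem~\ref{thm:ident}, and its complete proof is the first paragraph of Appendix~\ref{app:ident}.

\citet[Sect.~4.5]{SD26a} have a second main result, a concentration inequality for a kernel estimator of the drift. Our second contribution, independent of the first, is a short proof of that inequality in slightly stronger form (Theorem~\ref{thm:conc}). Neither proof uses any result of their paper.

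\paragraph{Notation}
Vectors and matrices are set in bold. For $S\subset\{1,\ldots,d\}$, we write $\bx_S=(x_j)_{j\in S}$ and $\nabla_S=(\partial_j)_{j\in S}$, and $1{:}i$ stands for $\{1,\ldots,i\}$. Throughout, $p$ is a Borel probability measure on $\R^d$ with marginals $p_S$, and functions are Borel measurable. A vector or matrix field lies in $L^1(p)$ or $L^1_{\mathrm{loc}}(p)$ if its entries do. The space $C_0^\infty(U)$ of test functions consists of the smooth functions with compact support in the open set $U$. The Frobenius product is $\langle\cdot,\cdot\rangle_F$.

\section{Related literature}\label{sec:related}
Identifiability of linear drifts with a known graph was established by \citet{Dettling2023}. For the non-parametric theorem, the only proof we know of is the original one \citep[Apps.~A and~D]{SD26a}. It rests on three lemmas. The first constructs cutoff functions that are uniformly bounded in $W^{2,\infty}$. The second uses them to derive a marginal Fokker--Planck equation for each parent set, and this is where $\bD\in L^1(p)$ is required. The third shows that an integrable function with one vanishing weak partial derivative is zero. It is proved by absolute continuity in dimension one, and by mollification along a diagonal sequence in higher dimensions. In our proof, one limit does the work of all three, and no marginal equation, weak derivative or mollifier appears. Later work of \citet{SD26b} treats graphs with cycles by Bochner- and Reilly-type identities. It requires smooth drifts and convexity conditions on the density, and refers to the earlier paper for the general acyclic case.

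The ingredients of our proof have precedents. The induction along the causal order is that of \citet{SD26a}. The reduction to a weighted divergence-free difference field is well known, and is stated in \citet[eq.~(3.2)]{SD26b}. Testing against an antiderivative is the classical device behind the du Bois-Reymond lemma, and dilated cutoffs are standard. Antiderivatives of kernels also appear in \citet[Sect.~4.2]{SD26a}, where they are inserted into the marginal equation to construct the estimator. What we add is the observation that, if the two equations are subtracted first, such a test function proves identifiability by itself. The theorem can be viewed as an infinitesimal analogue of the uniqueness of increasing triangular transport maps \citep{BKM2005}. Triangular velocity fields are studied in that context by \citet{Kerrigan2024} and \citet{Baptista2025}.

The estimator of \citet{SD26a} extends the score estimators of \citet{Zhou2020}. Its original analysis builds on \citet{DeVito2005}, and combines a resolvent identity, spectral bounds and a $U$-statistic inequality of \citet{Arcones1993}. We keep the three error quantities of that analysis, its treatment of the parent errors and its comparison of sample and population norms. The bound on the empirical integral operator is standard \citep{Rosasco2010}. We replace the resolvent calculus by an energy estimate, and the $U$-statistics by the familiar use of Jensen's inequality on exponential moments.

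\section{Model identifiability}\label{sec:ident}
\subsection{Structured drifts and the Fokker--Planck equation}
Let $\mathcal{D}$ be a DAG on $\{1,\ldots,d\}$, with a self-loop added at every node. Write $\pa{i}$ for the set of nodes $j\neq i$ with an edge $j\to i$, and put $\Pa{i}=\pa{i}\cup\{i\}$.

\begin{definition}
A vector field $\bb\colon\R^d\to\R^d$ is \emph{structured according to $\mathcal{D}$} if each $b_i$ is a function of $\bx_{\Pa{i}}$ alone.
\end{definition}

\begin{definition}\label{def:FP}
Let $\bD\in L^1_{\mathrm{loc}}(p)$ be a matrix field. A drift $\bb\in L^1_{\mathrm{loc}}(p)$ \emph{solves the Fokker--Planck equation} for $(p,\bD)$ if
\begin{equation}\label{eq:FP}
  \int\Big(\bb^T\nabla\varphi+\tfrac12\langle\bD,\nabla^2\varphi\rangle_F\Big)\dd p=0
  \qquad\forall\varphi\in C_0^\infty(\R^d).
\end{equation}
\end{definition}

The sign in \eqref{eq:FP} is the one given by It\^o's formula. The weak equation displayed in \citet[Sect.~3.1]{SD26a} has the opposite sign in front of $\bD$. We never assume that $\bD$ is positive semidefinite, so replacing $\bD$ by $-\bD$ translates every definition and result below into their convention.

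\subsection{The one dimensional case}\label{subsec:univ}
The case $d=1$ is not needed later, but it shows where integrability enters. The difference $v$ of two solutions satisfies $\int v\varphi'\dd p=0$. To conclude that $v=0$, we would like $\varphi'$ to be an arbitrary test function $\psi$. This forces $\varphi$ to be an antiderivative $\Psi$ of $\psi$, which is bounded but usually not compactly supported. We therefore take $\varphi(x)=\Psi(x)\chi(\varepsilon x)$ for a test function $\chi$ with $\chi(0)=1$. The unwanted term from the product rule is at most
\begin{equation*}
  \varepsilon\,\|\Psi\|_\infty\|\chi'\|_\infty\int|v|\dd p,
\end{equation*}
and it disappears as $\varepsilon\to0$ when $v$ is integrable.

\subsection{General DAGs}
In higher dimensions, the same cutoff also handles the coordinates on which $\Psi$ does not depend. Acyclicity supplies the identity \eqref{eq:key}: in the sum $\sum_j v_j\partial_j\Psi$, the first factor vanishes for $j<i$ and the second for $j>i$. This gives the main result.

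\begin{restatable}{theorem}{thmIdent}\label{thm:ident}
Let $\bb$ and $\bb^*$ solve the Fokker--Planck equation for the same pair $(p,\bD)$, and let both be structured according to the same DAG. If $\bb-\bb^*\in L^1(p)$, then $\bb=\bb^*$ holds $p$-almost everywhere. In particular, it holds Lebesgue-almost everywhere if $p$ has a positive density.
\end{restatable}

The theorem of \citet{SD26a} is the case in which $p$ has a positive density and $\bb$, $\bb^*$ and $\bD$ all lie in $L^1(p)$. Our proof has a factor $\varepsilon$ to spare, which can be used to relax integrability.

\begin{restatable}{proposition}{propGrowth}\label{prop:growth}
Theorem~\ref{thm:ident} remains true if the assumption $\bb-\bb^*\in L^1(p)$ is weakened to
\begin{equation*}
  \liminf_{R\to\infty}\ \frac1R\int_{\|\bx\|\le R}\|\bb-\bb^*\|\dd p=0 .
\end{equation*}
\end{restatable}

No positive threshold can take the place of zero, as the univariate family in \citet[Sect.~3.2]{SD26a} shows. Indeed, let $p$ have the standard Gaussian density $\phi$ and let $D=2$. Then $b^*(x)=-x$ and $b(x)=-x+c/\phi(x)$ both solve \eqref{eq:FP} for any $c\in\R$, and the limit above equals $2|c|$.

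\section{Estimation}\label{sec:est}
\subsection{Setup}\label{subsec:setup}
We adopt the assumptions of \citet[Sect.~4.5]{SD26a}, except that $p$ need not have a bounded density. Let $\bb^*$ be structured according to $\mathcal{D}$ and solve the Fokker--Planck equation for $(p,\bD)$. Let the entries of $\bb^*$ and $\frac12\bD$ be bounded in absolute value by $B>0$. For each node $i$, let $k_i$ be a continuous positive definite kernel with reproducing kernel Hilbert space $\cH_i$, and let $\cK_{i,\by}(\bx)$ satisfy $\partial_{x_i}\cK_{i,\by}(\bx)=k_i(\bx,\by)$. Both are functions of $(\bx_{\Pa{i}},\by_{\Pa{i}})$ alone. The $\bx$-derivatives of $\cK_{i,\by}(\bx)$ of orders $0$, $1$ and $2$ are assumed jointly continuous and bounded in absolute value by $\kappa>0$. In particular, $|k_i|\le\kappa$.

Given an i.i.d.\ sample $\bx_1,\ldots,\bx_n$ from $p$, put $\langle f,g\rangle_{E^n}=\frac1n\sum_l f(\bx_l)g(\bx_l)$ and
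\begin{equation*}
  L_if=\int k_i(\bx,\cdot)f(\bx)\dd p(\bx),\qquad
  \hat L_if=\frac1n\sum_{l=1}^n k_i(\bx_l,\cdot)f(\bx_l).
\end{equation*}
These formulas define elements of $\cH_i$ for every bounded function $f$, whether or not $f\in\cH_i$. The reproducing property gives
\begin{equation}\label{eq:repr}
  \langle L_if,g\rangle_{\cH_i}=\langle f,g\rangle_{L^2(p)},\qquad
  \langle \hat L_if,g\rangle_{\cH_i}=\langle f,g\rangle_{E^n}\qquad\forall g\in\cH_i.
\end{equation}
For $\lambda>0$, let $b_{i,\lambda}$ minimize $\|b-b_i^*\|_{L^2(p)}^2+\lambda\|b\|_{\cH_i}^2$ over $b\in\cH_i$, and set $\zeta_i=-L_ib_i^*$. The first-order condition and a comparison with $b=0$ yield
\begin{equation}\label{eq:pop}
  L_ib_{i,\lambda}+\lambda b_{i,\lambda}=-\zeta_i,\qquad
  \sqrt\lambda\,\|b_{i,\lambda}\|_{\cH_i}\le B .
\end{equation}

\begin{definition}[\citealp{SD26a}]\label{def:est}
Fix $\lambda_1,\ldots,\lambda_d>0$. Proceeding along the causal order, set
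\begin{align*}
  \hat z_i(\bx,\by)&=\hat\bb_{\pa{i}}(\bx)^T\nabla_{\pa{i}}\cK_{i,\by}(\bx)
     +\tfrac12\langle\bD(\bx),\nabla^2\cK_{i,\by}(\bx)\rangle_F,\\
  \hat\zeta_i(\by)&=\frac1n\sum_{l=1}^n\hat z_i(\bx_l,\by),\\
  \hat b_i(\by)&=\frac1{\lambda_i}\,\mathbf{k}_{i,\by}^T(\mathbf{K}_i+n\lambda_i\mathbf{I})^{-1}\hat{\boldsymbol\zeta}_i
     -\frac1{\lambda_i}\,\hat\zeta_i(\by),
\end{align*}
where $\mathbf{K}_i=(k_i(\bx_j,\bx_l))_{j,l\le n}$, $\mathbf{k}_{i,\by}=(k_i(\bx_l,\by))_{l\le n}$ and $\hat{\boldsymbol\zeta}_i=(\hat\zeta_i(\bx_l))_{l\le n}$.
\end{definition}

\subsection{Theoretical analysis}
Fix a node $i$. Let $\eta_i$ be the operator norm of $\hat L_i-L_i$ on $\cH_i$, and abbreviate
\begin{equation*}
  \rho_i=\hat\zeta_i-\zeta_i,\qquad
  A_i=\sum_{j\in\pa{i}}\|\hat b_j-b_j^*\|_{E^n},\qquad
  M_i=\big(|\Pa{i}|^2+|\Pa{i}|\big)\kappa B .
\end{equation*}
Hoeffding's inequality controls all sampling errors.

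\begin{restatable}{lemma}{lemRandom}\label{lem:random}
Let $\delta\in(0,1)$ and $t=\log(9/\delta)$. With probability at least $1-\delta$,
\begin{equation*}
  \max\big\{\|\rho_i\|_{L^2(p)},\|\rho_i\|_{E^n}\big\}\le 3M_i\sqrt{t/n}+\kappa A_i
  \qquad\text{and}\qquad \eta_i\le3\kappa\sqrt{t/n}.
\end{equation*}
\end{restatable}

The obstacle in passing from these errors to $\hat b_i$ is that $\hat b_i$ need not belong to $\cH_i$. However, $\hat L_i\hat b_i-L_ib_{i,\lambda_i}$ always does. Computing its squared norm gives the following deterministic bounds.

\begin{restatable}{lemma}{lemEnergy}\label{lem:energy}
For every sample,
\begin{align*}
  \lambda_i\|\hat b_i-b_{i,\lambda_i}\|_{E^n}&\le 2\|\rho_i\|_{E^n}+B\eta_i,\\
  \lambda_i\|\hat b_i-b_{i,\lambda_i}\|_{L^2(p)}&\le\|\rho_i\|_{L^2(p)}
     +\sqrt{1+\eta_i/\lambda_i}\,\big(\|\rho_i\|_{E^n}+B\eta_i\big).
\end{align*}
\end{restatable}

Together, the two lemmas give the concentration inequality.

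\begin{restatable}{theorem}{thmConc}\label{thm:conc}
Let $\lambda_i\ge c/\sqrt n$ with $c>0$, let $\delta\in(0,1)$, and put $t=\log(9/\delta)$ and
\begin{equation*}
  \Gamma_i=\frac{(6M_i+3\kappa B)\sqrt t}{\lambda_i\sqrt n}
     +\frac{2\kappa}{\lambda_i}\sum_{j\in\pa{i}}\|\hat b_j-b_j^*\|_{E^n}.
\end{equation*}
With probability at least $1-\delta$, both of the following hold:
\begin{align*}
  \|\hat b_i-b_i^*\|_{L^2(p)}&\le\|b_{i,\lambda_i}-b_i^*\|_{L^2(p)}+\sqrt{1+3\kappa/c}\;t^{1/4}\,\Gamma_i,\\
  \|\hat b_i-b_i^*\|_{E^n}&\le\|b_{i,\lambda_i}-b_i^*\|_{E^n}+\Gamma_i .
\end{align*}
\end{restatable}

Since $1\le t\le4\log(2/\delta)$, this implies both inequalities in the concentration theorem of \citet[Sect.~4.5]{SD26a}, with their factors $\mathcal{O}(\log n)$ replaced by constants.

\section{Discussion and limitations}
Identifiability comes down to the identity \eqref{eq:key} and the boundedness of $\Psi$. The diffusivity cancels before any limit is taken, and so would any other term shared by the two equations, such as a known jump part. Acyclicity is essential to \eqref{eq:key}, so the argument does not recover the results of \citet{SD26b} on graphs with cycles. It also does not address an unknown causal order or an unknown diffusivity. For estimation, Theorem~\ref{thm:conc} still multiplies the parent errors by $1/\lambda_i$. It therefore leaves the polynomial rates of \citet{SD26a}, and their dependence on the depth of the graph, unchanged.

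\begin{thebibliography}{11}

\bibitem[Arcones and Gin\'e(1993)]{Arcones1993}
Arcones, M.~A. and Gin\'e, E. (1993). Limit theorems for $U$-processes. \emph{Ann. Probab.} \textbf{21} 1494--1542.

\bibitem[Baptista et~al.(2025)]{Baptista2025}
Baptista, R., Hoffmann, F., Nguyen, M.~V.~H. and Zhang, B. (2025). Knothe-Rosenblatt maps via soft-constrained optimal transport. arXiv:2511.04579.

\bibitem[Bogachev et~al.(2005)]{BKM2005}
Bogachev, V.~I., Kolesnikov, A.~V. and Medvedev, K.~V. (2005). Triangular transformations of measures. \emph{Sb. Math.} \textbf{196} 309--335.

\bibitem[De~Vito et~al.(2005)]{DeVito2005}
De~Vito, E., Rosasco, L., Caponnetto, A., De~Giovannini, U. and Odone, F. (2005). Learning from examples as an inverse problem. \emph{J. Mach. Learn. Res.} \textbf{6} 883--904.

\bibitem[Dettling et~al.(2023)]{Dettling2023}
Dettling, P., Homs, R., Am\'endola, C., Drton, M. and Hansen, N.~R. (2023). Identifiability in continuous Lyapunov models. \emph{SIAM J. Matrix Anal. Appl.} \textbf{44} 1799--1821.

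\bibitem[Kerrigan et~al.(2024)]{Kerrigan2024}
Kerrigan, G., Migliorini, G. and Smyth, P. (2024). Dynamic conditional optimal transport through simulation-free flows. arXiv:2404.04240.

\bibitem[Pinelis(1994)]{Pinelis1994}
Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} \textbf{22} 1679--1706.

\bibitem[Rosasco et~al.(2010)]{Rosasco2010}
Rosasco, L., Belkin, M. and De~Vito, E. (2010). On learning with integral operators. \emph{J. Mach. Learn. Res.} \textbf{11} 905--934.

\bibitem[Schwank and Drton(2026a)]{SD26a}
Schwank, R. and Drton, M. (2026a). Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467.

\bibitem[Schwank and Drton(2026b)]{SD26b}
Schwank, R. and Drton, M. (2026b). Fingerprints of feedback cycles in stationary diffusions. arXiv:2611.11288.

\bibitem[Zhou et~al.(2020)]{Zhou2020}
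Zhou, Y., Shi, J. and Zhu, J. (2020). Nonparametric score estimators. In \emph{ICML 2020}. Proceedings of Machine Learning Research \textbf{119} 11513--11522.

\end{thebibliography}

\appendix

\section{Proofs for the identifiability section}\label{app:ident}

\thmIdent*
\begin{proof}[Proof of Theorem~\ref{thm:ident}]
Put $\bv=\bb-\bb^*$ and number the nodes in topological order, so that $v_i$ is a function of $\bx_{1:i}$. Subtracting the two equations \eqref{eq:FP} gives $\int\bv^T\nabla\varphi\dd p=0$ for all $\varphi\in C_0^\infty(\R^d)$. Assume inductively that $v_j=0$ $p$-a.e.\ for all $j<i$, which is vacuous for $i=1$. For $\psi\in C_0^\infty(\R^i)$, the function
\begin{equation*}
  \Psi(\bx)=\int_0^{x_i}\psi(x_1,\ldots,x_{i-1},s)\dd s
\end{equation*}
is smooth and bounded on $\R^d$. It satisfies $\bv^T\nabla\Psi=v_i\psi$ $p$-a.e., because $v_j=0$ for $j<i$ and $\partial_j\Psi=0$ for $j>i$. Choose $\chi\in C_0^\infty(\R^d)$ with $\chi(\mathbf{0})=1$. For $\varepsilon>0$, the test function $\varphi(\bx)=\Psi(\bx)\chi(\varepsilon\bx)$ yields
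\begin{equation}\label{eq:test}
  \int v_i\,\psi\;\chi(\varepsilon\bx)\dd p(\bx)
  =-\varepsilon\int\Psi\;\bv^T(\nabla\chi)(\varepsilon\bx)\dd p(\bx).
\end{equation}
Both integrands are bounded by a constant multiple of $\|\bv\|\in L^1(p)$, uniformly in $\varepsilon$. Letting $\varepsilon\to0$ gives $\int v_i\psi\dd p=0$ by dominated convergence. So the finite signed measure $v_i\dd p_{1:i}$ on $\R^i$ integrates every test function to zero, and is therefore the zero measure. Hence $v_i=0$ $p$-a.e., which completes the induction.
\end{proof}

\propGrowth*
\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Run the same induction, now with $\chi\ge0$ supported in the unit ball and $\varepsilon=1/R$. Identity \eqref{eq:test} needs only $\bv\in L^1_{\mathrm{loc}}(p)$. Fix $a>0$ and let $U=\{\bx_{1:i}:|x_i|<a\}$. If $\psi\in C_0^\infty(U)$ and $|\psi|\le1$, then $|\Psi|\le a$. The left side of \eqref{eq:test} is the integral of $\psi$ against the finite signed measure $v_i\dd q$, where $q$ is the marginal of $\chi(\bx/R)\dd p(\bx)$ on the first $i$ coordinates. Its supremum over such $\psi$ is the total variation $\int_U|v_i|\dd q$. Consequently,
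\begin{equation*}
  \int_{|x_i|<a}|v_i|\,\chi(\bx/R)\dd p(\bx)
  \le\frac{a\,\sup\|\nabla\chi\|}{R}\int_{\|\bx\|\le R}\|\bv\|\dd p .
\end{equation*}
Let $R\to\infty$ along a sequence on which the right side tends to zero. Fatou's lemma gives $v_i=0$ $p$-a.e.\ on $\{|x_i|<a\}$, and $a$ was arbitrary.
\end{proof}

\section{Proofs for the estimation section}\label{app:est}
We use Hoeffding's inequality in the following form \citep[Thm.~3.5]{Pinelis1994}. Let $S$ be a sum of at most $n$ independent, centered random elements of a separable Hilbert space, each of norm at most $M$. Then
\begin{equation}\label{eq:hoeffding}
  \prob(\|S\|\ge r)\le2\exp\big(-r^2/(2nM^2)\big)\qquad\forall r\ge0 .
\end{equation}
Below, we drop the index $i$ from $k_i,\cK_{i,\by},\cH_i,L_i,\zeta_i,\rho_i,\eta_i,\lambda_i,A_i,M_i$ and their sample versions.

\lemRandom*
\begin{proof}[Proof of Lemma~\ref{lem:random}]
Define
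\begin{equation*}
  z(\bx,\by)=\bb^*_{\pa{i}}(\bx)^T\nabla_{\pa{i}}\cK_{\by}(\bx)+\tfrac12\langle\bD(\bx),\nabla^2\cK_{\by}(\bx)\rangle_F
\end{equation*}
and $w(\bx,\by)=z(\bx,\by)-\zeta(\by)$. Counting terms and using $|\zeta|\le\kappa B$ shows $|w|\le M$. By mollification, \eqref{eq:FP} extends to compactly supported $C^2$ functions. Apply it to $\cK_{\by}(\bx)\chi(\varepsilon\bx)$, with $\chi$ as in Appendix~\ref{app:ident}, and let $\varepsilon\to0$. Bounded convergence gives
\begin{equation*}
  \int\big(b_i^*(\bx)k(\bx,\by)+z(\bx,\by)\big)\dd p(\bx)=0,
\end{equation*}
that is, $\int w(\bx,\by)\dd p(\bx)=0$ for every $\by$.

Put $S(\by)=\sum_l w(\bx_l,\by)$ and $S_m=\sum_{l\ne m}w(\bx_l,\bx_m)$ for $m\le n$. By Definition~\ref{def:est},
\begin{equation*}
  \rho(\by)=\frac{S(\by)}n+\sum_{j\in\pa{i}}\langle\hat b_j-b_j^*,\,\partial_j\cK_{\by}\rangle_{E^n},
\end{equation*}
and the last sum is at most $\kappa A$ in absolute value. Also $|S(\bx_m)-S_m|\le M$. With $Q_1=\int S(\by)^2\dd p(\by)$ and $Q_2=\frac1n\sum_mS_m^2$, we obtain
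\begin{equation}\label{eq:rho}
  \|\rho\|_{L^2(p)}\le\frac{\sqrt{Q_1}}n+\kappa A,\qquad
  \|\rho\|_{E^n}\le\frac{\sqrt{Q_2}+M}n+\kappa A .
\end{equation}
Inequality \eqref{eq:hoeffding} applies to $S(\by)$ for fixed $\by$, and to $S_m$ conditionally on $\bx_m$. If $X$ is any of these variables, then
\begin{equation*}
  \E\exp\Big(\frac{X^2}{4nM^2}\Big)\le1+\int_0^\infty e^u\cdot2e^{-2u}\dd u=3 .
\end{equation*}
Both $Q_1$ and $Q_2$ are averages of such squares $X^2$, so Jensen's inequality gives $\E\exp(Q_\nu/(4nM^2))\le3$ for $\nu=1,2$. By Markov's inequality, each of the bounds $Q_\nu\le4nM^2t$ fails with probability at most $3e^{-t}=\delta/3$. Inserting them into \eqref{eq:rho} and using $1/n\le\sqrt{t/n}$ gives the claim for $\rho$.

Finally, $\cH$ is separable because $k$ is continuous. On $\cH$, the operator $\hat L$ is the average of the i.i.d.\ operators $k(\bx_l,\cdot)\otimes k(\bx_l,\cdot)$. These have mean $L$ and Hilbert--Schmidt norm $k(\bx_l,\bx_l)\le\kappa$, so after centering their norm is at most $2\kappa$. The Hilbert--Schmidt norm dominates the operator norm, and \eqref{eq:hoeffding} gives $\prob(\eta>3\kappa\sqrt{t/n})\le2e^{-9t/8}\le\delta/3$. A union bound over the three events finishes the proof.
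\end{proof}

\lemEnergy*
\begin{proof}[Proof of Lemma~\ref{lem:energy}]
By Definition~\ref{def:est}, the vector of values of $\hat b_i$ at the sample points is $-n(\mathbf{K}+n\lambda\mathbf{I})^{-1}\hat{\boldsymbol\zeta}$. The definition can therefore be rewritten as $\hat L\hat b_i+\lambda\hat b_i=-\hat\zeta$, an identity between functions on $\R^d$. Set
\begin{equation*}
  e=\hat b_i-b_{i,\lambda},\qquad h=(\hat L-L)b_{i,\lambda},\qquad g=\hat Le+h\in\cH .
\end{equation*}
Then \eqref{eq:pop} gives
\begin{equation}\label{eq:error}
  \lambda e=-g-\rho,\qquad \sqrt\lambda\,\|h\|_{\cH}\le B\eta .
\end{equation}
By \eqref{eq:repr}, $\|g\|_{\cH}^2=\langle e,g\rangle_{E^n}+\langle h,g\rangle_{\cH}$. Multiply by $\lambda$, insert \eqref{eq:error} and apply the Cauchy--Schwarz inequality:
\begin{equation*}
  N^2:=\|g\|_{E^n}^2+\lambda\|g\|_{\cH}^2
  =-\langle\rho,g\rangle_{E^n}+\lambda\langle h,g\rangle_{\cH}
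  \le\big(\|\rho\|_{E^n}+B\eta\big)N .
\end{equation*}
Hence $\|g\|_{E^n}\le N\le\|\rho\|_{E^n}+B\eta$. Using \eqref{eq:repr} again,
\begin{equation*}
  \|g\|_{L^2(p)}^2=\|g\|_{E^n}^2+\langle(L-\hat L)g,g\rangle_{\cH}\le(1+\eta/\lambda)N^2 .
\end{equation*}
Both claims now follow from $\lambda e=-g-\rho$ and the triangle inequality.
\end{proof}

\thmConc*
\begin{proof}[Proof of Theorem~\ref{thm:conc}]
On the event of Lemma~\ref{lem:random}, Lemma~\ref{lem:energy} gives
\begin{equation*}
  \|\hat b_i-b_{i,\lambda}\|_{E^n}\le\Gamma_i,\qquad
  \|\hat b_i-b_{i,\lambda}\|_{L^2(p)}\le\sqrt{1+\eta/\lambda}\;\Gamma_i .
\end{equation*}
On the same event, $\lambda\ge c/\sqrt n$ and $t\ge1$ imply $1+\eta/\lambda\le(1+3\kappa/c)\sqrt t$. The theorem follows by the triangle inequality.
\end{proof}

\end{document}
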